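# Implementing the pseudo-market by immediate acceptance in large markets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a rank-based random assignment rule can be ex ante efficient when agents report strategically. We define the *reservation rank rule (RR rule)*, an anonymous and sd-rank-fair version of immediate acceptance in which each agent submits a ranking and may tick one box. The rule uses neither cardinal reports nor a prior. Suppose that the number of objects is fixed, quotas grow in proportion to the number $n$ of agents, and utilities are drawn independently from a distribution without ties. Then the limits of the $n^{-1/5}$-equilibria of the rule are exactly the Hylland–Zeckhauser competitive allocations. In particular, every Bayes–Nash equilibrium is asymptotically ex ante efficient. With four or more objects the box can be encoded in the ranking, so an ordinal rule has the same properties. With three objects, every anonymous sd-rank-fair ordinal rule has, for some quotas and type distribution, an equilibrium whose efficiency loss exceeds an absolute constant.

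***Keywords***: Random assignment; Immediate acceptance; Sd-rank-fairness; Pseudo-market; Implementation

***JEL classification***: C72; C78; D47; D82

## 1 Introduction

The **immediate acceptance algorithm**, or Boston mechanism, processes rankings one position at a time. In Step $k$, the agents still unassigned apply to their $k$-th choices, and all acceptances are final. Chen, Harless and Jiao (2021) study a version for random assignment, the **probabilistic rank rule (PR rule)**, and characterize it by two axioms. *Sd-rank-fairness* says that an object goes first to those who rank it higher. *Equal-rank envy-freeness* determines how it is divided among those who rank it equally.

These axioms concern submitted rankings, and the rule is manipulable. The main defense of immediate acceptance is that manipulation is informative: an agent who gambles on a popular object reveals an intense preference for it. We ask how far this defense can go. The benchmark is the **pseudo-market** of Hylland and Zeckhauser (1979), in which agents buy probability shares with equal budgets. Its allocations are envy-free and ex ante efficient, but running it requires cardinal reports and the computation of a competitive equilibrium.

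The PR rule misses this benchmark in markets of any size (Example 1). We show that in large markets the benchmark can be reached by keeping sd-rank-fairness and changing the division among agents of equal rank. In the **reservation rank rule (RR rule)**, an agent's odds of receiving her first choice depend on her second choice. She may also tick a box to reserve her second choice. When an object is nearly fully reserved, everyone who names it second gets lower odds. Thus the odds play the role of prices, and the reservations adjust them.

We prove three results, for a fixed number of objects, quotas at least a fixed fraction of the population, and independent types.

1. Every equilibrium of the RR rule, pure or mixed, symmetric or not, is approximately competitive. The error vanishes as the market grows, provided that few agents are nearly indifferent between two objects (Theorem 1).
2. For a common type distribution without ties, the limits of $n^{-1/5}$-equilibria are exactly the competitive allocations (Theorem 2).
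3. With four or more objects, both results hold for an ordinal rule that reads the box from the end of the ranking. With three objects, no anonymous sd-rank-fair ordinal rule has a uniform efficiency guarantee of this kind (Theorem 3).

### 1.1 Literature review

Ergin and Sönmez (2006) show that, with strict priorities and complete information, the equilibrium outcomes of immediate acceptance are the stable matchings. Theorem 2 is a counterpart for lotteries without priorities.

The connection between immediate acceptance and the pseudo-market goes back to Miralles (2009) and Abdulkadiroğlu, Che and Yasuda (2011, 2015). The 2011 paper shows that, with common ordinal preferences and no priorities, symmetric equilibria of the Boston mechanism weakly dominate deferred acceptance. The 2015 paper adds a "target" message to deferred acceptance and obtains efficiency within a subset of schools. We borrow from it the idea of supplementing a ranking with a short message. Immorlica et al. (2017) bound the ex ante inefficiency of both mechanisms by multiplicative factors. Tokarski (2026, Fact 3) shows that a lottery in which each agent names one good implements the competitive allocation when the unit-demand constraint is slack. In that setting no fall-back object carries a price. Pricing fall-back objects is the main difficulty here.

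He et al. (2018) and Azevedo and Budish (2019) establish asymptotic incentive compatibility of pseudo-market mechanisms. Those results concern truthful cardinal reports, whereas ours cover all equilibria of a rule with finitely many messages. Strategic price formation and implementation in large economies are studied by Shapley and Shubik (1977) and Mas-Colell and Vives (1993). The use of small fines to eliminate unwanted reports is familiar from Abreu and Matsushima (1992). To our knowledge, no immediate acceptance rule was previously known to be asymptotically ex ante efficient for general preferences.

## 2 The model

Let $N=\{1,\dots,n\}$ be the set of **agents** and $A$ a set of $m\ge2$ **objects**. The quotas $q_a$ are positive integers with $\sum_aq_a\ge n$. Write $\kappa_a=q_a/n$. We fix $m$ and $\theta\in(0,1]$ and assume that $\kappa_a\ge\theta$ for all $a$. Unless stated otherwise, the constants in $O(\cdot)$ and the meaning of "large $n$" depend only on $m$ and $\theta$.

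A **random assignment** $\pi$ gives each agent a lottery $\pi_i\in\Delta(A)$, with $\sum_i\pi_{ia}\le q_a$. A **rule** maps profiles of messages to random assignments. Each message contains a strict ranking of $A$, and the rule is **ordinal** if it contains nothing else. A rule is **anonymous** if permuting the agents' messages permutes their lotteries accordingly.

Following Chen, Harless and Jiao (2021), a rule is **sd-rank-fair** if, at every profile, $\pi_{ia}>0$ implies that

(i) every object that $i$ ranks above $a$ is exhausted, and

(ii) every agent who puts $a$ in a higher position than $i$ does receives nothing that she ranks below $a$.

They show that this property implies sd-efficiency with respect to the submitted rankings.

Agent $i$ privately observes her **type** $u\in[0,1]^A$ and values a lottery $y$ at $u\cdot y$. Types are independent, with distributions $F_1,\dots,F_n$. Point masses are allowed, so complete information is a special case. The **gap** of $u$ is $\min_{a\ne b}|u_a-u_b|$. We measure near-indifference by
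$$\tau(\gamma)=\frac1n\sum_iF_i\{u:\text{the gap of }u\text{ is less than }\gamma\}.$$

A strategy maps types measurably to distributions over messages. A strategy profile is an **$\varepsilon$-equilibrium** if, for every agent and almost every type, no message raises expected utility by more than $\varepsilon$. An **equilibrium** is a $0$-equilibrium. With finitely many messages and independent types, an equilibrium exists (Milgrom and Weber, 1985).

Let $\mathbb E$ denote expectation over a uniformly drawn agent and her type. An **allocation** $X$ specifies a lottery $X_i(u)$ for each agent and type, with $\mathbb EX_a\le\kappa_a$ for all $a$. Each strategy profile induces an allocation. The **loss** of $X$ is the supremum of $\mathbb E[u\cdot Y-u\cdot X]$ over allocations $Y$ such that $u\cdot Y\ge u\cdot X$ almost surely. An allocation is **ex ante efficient** if its loss is zero.

A **price vector** is $p\in\mathbb R_+^A$ with $\min_ap_a=0$. Let
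$$B(p)=\{y\in\Delta(A):p\cdot y\le1\},\qquad V(p,u)=\max_{y\in B(p)}u\cdot y.$$
The vertices of $B(p)$ are of two kinds. A **single** is an object $a$ with $p_a\le1$. A **pair** $(a,b)$, with $p_a>1>p_b$, gives $a$ with probability $(1-p_b)/(p_a-p_b)$ and $b$ otherwise.

**Definition 1.** An allocation $X$ is **$\varepsilon$-competitive** at the price vector $p$ if

(C1) $u\cdot X_i(u)\ge V(p,u)-\varepsilon$ for every $i$ and almost every $u$;

(C2) $\mathbb E(p\cdot X-1)^+\le\varepsilon$;

(C3) $\mathbb EX_a\ge\kappa_a-\varepsilon$ whenever $p_a>0$.

For $\varepsilon=0$ we call $X$ **competitive**. This is the equilibrium notion of Hylland and Zeckhauser, with their normalization of prices. We need a quantitative first welfare theorem.

**Proposition 1.** *If $X$ is $\varepsilon$-competitive at prices not exceeding $1/\theta$, then its loss is $O(\varepsilon/\gamma+\tau(\gamma))$ for every $\gamma\in(0,1]$.*

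*Proof.* Let $Y$ be an allocation with $G=u\cdot Y-u\cdot X\ge0$ almost surely. We claim that, for types with gap at least $\gamma$,
$$G\le p\cdot Y-p\cdot X+(p\cdot X-1)^++O(\varepsilon/\gamma).\tag{1}$$
Let $a$ be the favorite object of such a type, and let $V=V(p,u)$.

If $p_a\le1$, then $V=u_a$. Hence $G\le\varepsilon$, and both lotteries give $a$ with probability at least $1-\varepsilon/\gamma$. This yields (1).

If $p_a>1$, linear programming duality gives $\lambda\ge0$ with $u\cdot y\le V+\lambda(p\cdot y-1)$ for all lotteries $y$. Taking a free object shows that $\lambda\le1$. Taking $a$ shows that $\lambda(p_a-1)\ge u_a-V\ge\gamma(1-1/p_a)$, so $\lambda\ge\gamma\theta$. Therefore $p\cdot Y-1\ge(G-\varepsilon)/\lambda\ge G-\varepsilon/(\gamma\theta)$, which yields (1).

For the remaining types, $G\le p\cdot Y-p\cdot X+2/\theta$. By (C3), $\mathbb E[p\cdot Y-p\cdot X]\le m\varepsilon/\theta$. Taking expectations and using (C2) completes the proof. ∎

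## 3 Inefficiency of the probabilistic rank rule

In Step $k$ of the PR rule, each agent holding less than one unit consumes her $k$-th choice. All consume at the same speed, and an agent stops when she holds one unit or the object runs out.

**Example 1.** Let $A=\{a,b,c\}$, let $n$ be a multiple of $6$, and let each quota be $n/3$. Half of the agents have type $(1,0.3,0)$ and half have type $(1,0.1,0)$.

Ranking $a$ first is always strictly better than not doing so. If fewer than $n/3$ others rank $a$ first, it is the only way to get $a$ surely. Otherwise it yields at least $1/3$, while any other report yields at most $0.3$.

Now let everyone rank $a$ first. The report $abc$ gives at least $1/3$ of $b$, and the report $acb$ gives at most $1/3$ of $b$. The first bound is strict unless all others report $abc$, in which case $acb$ gives none of $b$. So the unique equilibrium is truthful, and everyone receives $(\frac13,\frac13,\frac13)$.

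Giving $(\frac4{15},\frac{10}{15},\frac1{15})$ to the first half and $(\frac6{15},0,\frac9{15})$ to the second half raises every agent's utility by $1/30$, whatever $n$ is. The inefficient equilibrium survives if we add objects that everyone considers worse than $c$.

## 4 The reservation rank rule

The pair $(a,b)$ gives $a$ at odds $(1-p_b):(p_a-1)$. The first term depends only on the fall-back object, and the second only on the first choice. This suggests dividing each oversubscribed object so that an applicant's odds are proportional to a weight attached to her second choice. It remains to make the agents reveal the right weights.

A message consists of a ranking and a bit $r$, where $r=1$ means that the agent **reserves** her second choice. Its **signature** is $(a,b,r)$, where $a$ and $b$ are the first two choices. Let $z(a,b,r)$ be the fraction of agents with this signature. Put
$$\delta=\min\{1/2,\ n^{-1/50}\},$$
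and let $[t]_l^h$ denote the point of $[l,h]$ nearest to $t$.

**Reservations.** Define
$$f_a=\sum_{b,r}z(a,b,r),\qquad \ell_a=(\kappa_a-f_a)^+,\qquad h_a=\Big[\frac{f_a-\kappa_a}{\delta^2}\Big]_0^1,$$
$$H_b=\sum_az(a,b,1)\,h_a,\qquad \beta_b=\Big[\frac{\ell_b-H_b}{\delta}\Big]_\delta^1.$$
Here $\ell_b$ is the supply of $b$ left after first choices. An agent with signature $(a,b,1)$ places a hold of size $h_a$ on it. The **base weight** $\beta_b$ equals one unless little of this supply is free of holds.

**Odds.** Given weights $w(b,r)\in[\delta/2,1]$, let $\alpha_a$ be the smallest $\alpha\ge0$ such that
$$\sum_{b,r}z(a,b,r)\frac{w(b,r)}{w(b,r)+\alpha}\le\kappa_a.\tag{2}$$
If $f_a\le\kappa_a$, then $\alpha_a=0$. Otherwise $\alpha_a>0$ and equality holds in (2). For every signature, submitted or not, let
$$x(a,b,r)=\frac{w(b,r)}{w(b,r)+\alpha_a}.$$
The second-step demand for $b$, and the reserved part of that demand, are
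$$d_b=\sum_{a,r}z(a,b,r)\big(1-x(a,b,r)\big),\qquad g_b=\sum_az(a,b,1)\big(1-x(a,b,1)\big).$$

**A fee for needless reservations.** Let $d_b^0$ be the demand under the trial weights $w(b,r)=\beta_b$, and let $v_b=[\ell_b-d_b^0]_0^1$ be the resulting vacancy. The **final weights** are
$$w(b,r)=\beta_b(1-r\delta v_b).$$
From now on, $w,\alpha,x,d,g$ refer to the final weights.

The **RR rule** proceeds as follows.

- *Step 1.* An agent with signature $(a,b,r)$ receives $x(a,b,r)$ of $a$.
- *Step 2.* Each agent requests the rest of her unit from her second choice. An object serves the reserving agents first and the others afterwards. A group that cannot be served in full is rationed in proportion to its members' requests.
- *Step $k\ge3$.* Proceed as in Step $k$ of the PR rule.

Apart from arithmetic, the rule only requires solving at most $2m$ monotone equations in one variable.

**Remark.** For $m\ge4$, fix an order of $A$ and set $r=1$ exactly when the last two objects of a ranking appear in that order. This defines the **ordinal RR rule**, under which every signature is still available. Our proofs use nothing about a message beyond its signature. Hence all results below on the RR rule also hold for the ordinal RR rule.

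**Proposition 2.** *The RR rule is well defined, anonymous and sd-rank-fair.*

*Proof.* Anonymity is immediate. In each step, an object either completes the unit of every applicant or is exhausted. So if an agent is still short after applying to $a$, then $a$ is exhausted by the end of that step. This gives (i) and (ii). If an agent were short after Step $m$, all objects would be exhausted with fewer than $n$ units assigned, contradicting $\sum_aq_a\ge n$. ∎

**Example 2.** Example 1 has a competitive allocation at $p=(\frac{30}{13},\frac9{13},0)$. Ignoring integer constraints, a fraction $\frac7{17}$ of the agents, all from the first half, buy $(\frac4{21},\frac{17}{21},0)$. The others buy $(\frac{13}{30},0,\frac{17}{30})$.

Let the two groups report $abc$ and $acb$, respectively. For small $\delta$, let a fraction $\frac13-\frac{4\delta}{13}$ of the population reserve $b$, and let nobody reserve $c$. Then $\beta_b=\frac4{13}$, $\beta_c=1$, $\alpha_a=\frac{17}{13}$ and $v_b=v_c=0$. The RR rule returns exactly these lotteries.

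## 5 Two lemmas

Let $\beta^*=\max_b\beta_b$.

**Lemma 1.** *Suppose that $\delta\le\theta/2$. For every distribution $z$ over signatures:*

*(a) $\frac\delta2(f_a-\kappa_a)^+\le\alpha_a\le\beta^*(f_a-\kappa_a)^+/\kappa_a$. In particular, $1+\alpha_a\le1+\alpha_a/\beta^*\le1/\theta$.*

*(b) $x(a,b,r)\ge\theta\delta/2$ and $\delta^3h_a/4\le1-x(a,b,r)\le h_a$. In particular, $g_b\le H_b$.*

*(c) $|d_b-d_b^0|\le\delta$.*

*(d) $x(a,b,0)-x(a,b,1)=\delta v_b\,x(a,b,0)\big(1-x(a,b,1)\big)$.*

*Moreover:*

*(e) $f,\ell,x,d,g$ are Lipschitz functions of $(z,\kappa)$ in the $\ell^1$ norm, with constant $O(\delta^{-6})$.*

*Proof.* (a) Suppose that $f_a>\kappa_a$, the other case being trivial. Then $\kappa_a<1$, and $\kappa_a/f_a$ is an average of numbers $w/(w+\alpha_a)$ with $\delta/2\le w\le\beta^*$. Thus $(f_a-\kappa_a)/\kappa_a$ lies between $\alpha_a/\beta^*$ and $2\alpha_a/\delta$. The same argument applies to the trial weights.

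(b) By (a), $w+\alpha_a\le1/\theta$, which gives the first bound. Also $\alpha_a\ge\delta^3h_a/2$, so $1-x\ge\alpha_a/(1+\alpha_a)\ge\delta^3h_a/4$. Finally, $1-x\le2\alpha_a/\delta\le(f_a-\kappa_a)^+/\delta^2$, so $1-x\le h_a$.

(c) Let $\alpha^0,x^0$ be the trial values. The number $\alpha_a$ is nondecreasing and homogeneous of degree one in the weights, so $(1-\delta)\alpha_a^0\le\alpha_a\le\alpha_a^0$. Hence $x\ge(1-\delta)x^0$ and $1-x\ge(1-\delta)(1-x^0)$. Therefore $|x-x^0|\le\delta$.

(d) This follows by substituting the final weights.

(e) Consider two inputs $(z,\kappa,w)$ and $(z',\kappa',w')$ to (2), with left-hand sides $\Phi,\Phi'$ and solutions $\alpha>\alpha'$. Let $\rho$ be the distance between the inputs. Since $\Phi(\alpha)=\kappa_a$,
$$\Phi(\alpha')-\kappa_a=(\alpha-\alpha')\sum_{b,r}\frac{z(a,b,r)\,w(b,r)}{(w(b,r)+\alpha)(w(b,r)+\alpha')}\ge\frac{(\alpha-\alpha')\kappa_a}{1+\alpha'}\ge\theta^2(\alpha-\alpha').$$
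Both partial derivatives of $w/(w+\alpha)$ are at most $2/\delta$ in absolute value. Since $\Phi'(\alpha')\le\kappa'_a$, it follows that $\Phi(\alpha')-\kappa_a=O(\rho/\delta)$. So $\alpha$ changes by $O(\rho/\delta)$, and $x,d,g$ change by $O(\rho/\delta^2)$.

As functions of $(z,\kappa)$, the base weights have Lipschitz constant $O(\delta^{-3})$. The constants are therefore $O(\delta^{-5})$ for $d^0$ and $v$, $O(\delta^{-4})$ for the final weights, and $O(\delta^{-6})$ for $x,d,g$. ∎

**Lemma 2.** *Fix a strategy profile, let $\bar z$ be the expectation of $z$, and let $\mathcal G$ be the event $\|z-\bar z\|_1\le\delta^{20}$. For large $n$, this event has probability $1-O(\delta^{20})$, even if one agent's message is fixed arbitrarily. On $\mathcal G$, the values of $f,\ell,x,d,g$ are within $O(\delta^{14})$ of their values at $\bar z$.*

*Proof.* The agents' signatures are independent and take fewer than $2m^2$ values. One agent moves $z$ by at most $2/n$, and $\delta^{20}=n^{-2/5}$. By Hoeffding's inequality, $\mathcal G$ fails with probability $\exp(-\Omega(n^{1/5}))$. The last claim follows from Lemma 1(e). ∎

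## 6 Characterizing the equilibria of the RR rule

We begin with finite markets.

**Theorem 1.** *There is a constant $C=C(m,\theta)$ with the following property. For any $n$, any quotas with $\kappa_a\ge\theta$, and any independent type distributions, every $n^{-1/5}$-equilibrium of the RR rule induces a*
$$C\sqrt{\delta+\tau(\delta)}\text{-competitive}$$
*allocation, at prices not exceeding $1/\theta$. In particular, this holds for every exact equilibrium.*

*Proof.* Put $\eta=2\delta+\tau(\delta)$. Every allocation is $1$-competitive at $p=0$, so we may assume that $n$ is large and $\eta\le1$. Then $n^{-1/5}=\delta^{10}$. Fix a $\delta^{10}$-equilibrium with allocation $X$. Throughout this proof, the symbols of Sections 4 and 5 denote values at $\bar z$.

**Step 1: objects in surplus have full weight.** We show that
$$\ell_b-d_b\ge\eta\quad\Longrightarrow\quad\beta_b=1.\tag{3}$$
Suppose that $\ell_b-d_b\ge\eta$. By Lemma 1(c), $v_b\ge\delta$. By Lemma 2, on $\mathcal G$ the object $b$ meets all requests in the first two steps of the rule.

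Define the *regret* of a message as the type's best expected payoff minus the expected payoff of that message. Consider a type with gap at least $\delta$ and a message with signature $(a,b,1)$.

- If $u_a>u_b$, she can switch to $(a,b,0)$. By Lemma 1(b) and (d), this moves probability at least $\delta^2\cdot\frac{\theta\delta}2\cdot\frac{\delta^3h_a}4$ from $b$ to $a$, up to an error $O(\delta^{14})$.
- If $u_a<u_b$, she can rank $b$ first. This moves probability at least $\theta\delta/2$ from $a$ to $b$, up to the same error.

In both cases the regret is at least $\theta\delta^7h_a/8-O(\delta^{14})$. Types with smaller gaps contribute at most $\tau(\delta)$ to $H_b$. Regrets are nonnegative and have mean at most $\delta^{10}$, so
$$\frac{\theta\delta^7}8\big(H_b-\tau(\delta)\big)\le\delta^{10}+O(\delta^{14}).$$
Thus $H_b\le\tau(\delta)+\delta$ for large $n$. Then $\ell_b-H_b\ge\delta$, which proves (3).

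**Step 2: little weight is carried by unreliable second choices.** Call an object *safe* if it belongs to
$$S=\{b:\ \ell_b\ge\delta^2\ \text{ and }\ g_b\le(1+\sqrt\eta)\,\ell_b\}.$$
On $\mathcal G$, an agent who reserves a safe object obtains a fraction $1-O(\sqrt\eta)$ of her request. If $\beta_b>\delta$, then $\ell_b>H_b+\delta^2\ge g_b+\delta^2$, so $b$ is safe. Hence every unsafe object has the minimal base weight $\delta$. We claim that
$$\frac\delta{\beta^*}\sum_{b\notin S}d_b=O(\sqrt\eta).\tag{4}$$

**Case (i):** $\beta^*=1$. The left-hand side is at most $\delta$.

**Case (ii):** $\beta^*<1$. By (3), $d_b>\ell_b-\eta$ for all $b$. Since $\sum_af_a=1\le\sum_a\kappa_a$, we also have
$$\sum_bd_b=\sum_a(f_a-\kappa_a)^+\le\sum_b\ell_b.\tag{5}$$
It follows that $d_b\le\ell_b+m\eta$ for all $b$. For unsafe $b$, either $\ell_b<\delta^2$ or $(1+\sqrt\eta)\ell_b<g_b\le\ell_b+m\eta$. Either way $\ell_b=O(\sqrt\eta)$, and so $d_b=O(\sqrt\eta)$. This proves (4).

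If $S$ is empty, then $\beta^*=\delta$. By (4), (5) and Lemma 1(a), $\alpha_a=O(\delta\sqrt\eta)$ for all $a$. Every agent can then obtain her favorite object with probability $1-O(\sqrt\eta)$, and the theorem holds with $p=0$. Assume from now on that $S$ is nonempty.

**Step 3: prices and market clearing.** Define
$$p_a=\begin{cases}1-\beta_a/\beta^*,&a\in S,\\[2pt] 1+\alpha_a/\beta^*,&a\notin S.\end{cases}$$
The maximum $\beta^*$ is attained in $S$, so $\min_ap_a=0$. By Lemma 1(a), $p_a\le1/\theta$. Note that $p_a<1$ exactly when $a$ is safe, and $p_a>1$ exactly when $\alpha_a>0$.

If $p_a>0$, then $\beta_a<1$, and (3) gives $\ell_a-d_a<\eta$. Thus on $\mathcal G$ only $O(\eta)n$ units of positively priced objects remain after the second step of the rule. This proves (C3) with $\varepsilon=O(\eta)$.

**Step 4: optimality.** We show that each agent can obtain any vertex of $B(p)$ up to an error $O(\sqrt\eta)$.

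For a single $a$ we have $\alpha_a=0$. Ranking $a$ first yields it with probability $1-O(\delta^{14})$.

For a pair $(a,b)$, the object $b$ is safe and
$$\frac{1-p_b}{p_a-p_b}=\frac{\beta_b}{\beta_b+\alpha_a}=x(a,b,0).$$
By Lemma 1(d), this is within $\delta$ of $x(a,b,1)$. So a message with signature $(a,b,1)$ yields the pair up to $O(\sqrt\eta)$.

Since $V(p,u)$ is attained at a vertex, the equilibrium condition gives (C1) with $\varepsilon=O(\sqrt\eta)$.

**Step 5: budgets.** Work on $\mathcal G$. An object $b$ that is still available after the first step of the rule satisfies $f_b-\kappa_b\le\delta^{20}$. By Lemma 1(a), its price is at most $1+O(\delta^{20})$. So what an agent with signature $(a,b,r)$ receives in the first two steps costs at most
$$xp_a+(1-x)\min\{p_b,1\}+O(\delta^{14}),\qquad x=x(a,b,r).$$
We have $p_a\le1+\alpha_a/\beta^*$ and $x\alpha_a=(1-x)w(b,r)\le(1-x)\beta_b$. The cost is therefore at most $1+O(\delta^{14})$ if $b$ is safe, and at most $1+(1-x)\delta/\beta^*+O(\delta^{14})$ otherwise. By (4), the excess over one averages $O(\sqrt\eta)$.

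By Step 3, everything assigned later costs $O(\eta)$ per agent on average. The complement of $\mathcal G$ contributes $O(\delta^{20})$. Jensen's inequality now gives (C2) with $\varepsilon=O(\sqrt\eta)$. ∎

We turn to the limit. An **economy** $(F,\kappa)$ consists of a type distribution $F$ under which ties have probability zero, and a positive vector $\kappa$ with $\sum_a\kappa_a\ge1$. An allocation of the economy is a measurable map $X$ from types to lotteries with $\int X\,dF\le\kappa$. Definition 1 applies with $\mathbb E$ read as integration against $F$.

The **$n$-th market** of the economy has $F_i=F$ and $q_a=\lceil n\kappa_a\rceil$. The **outcome** of a strategy profile is the map $u\mapsto\frac1n\sum_iX_i(u)$. Outcomes are bounded, so every sequence of them has a weakly convergent subsequence in $L^2(F)$.

**Theorem 2.** *An allocation of an economy $(F,\kappa)$ is competitive if and only if it is a weak limit point, as $n\to\infty$, of outcomes of $n^{-1/5}$-equilibria of the RR rule in the $n$-th markets. Along every sequence of such equilibria, the loss tends to zero.*

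*Proof.* **Step 1: limit points are competitive.** Since $F$ has no ties, $\tau(\gamma)\to0$ as $\gamma\to0$. By Theorem 1, the induced allocations are $\varepsilon_n$-competitive at bounded prices $p^n$, with $\varepsilon_n\to0$. Proposition 1 with $\gamma=\sqrt{\varepsilon_n}$ shows that the loss vanishes.

By convexity, the outcomes satisfy (C1)–(C3) as well. Pass to a subsequence along which they converge weakly to $X$ and $p^n\to p$. Mixing a lottery with a free object shows that $|V(p^n,u)-V(p,u)|\le\|p^n-p\|_\infty$. Feasibility, (C1) and (C3) are linear inequalities and pass to the weak limit. Condition (C2) passes by weak lower semicontinuity of continuous convex functionals. Hence $X$ is competitive.

**Step 2: strategies for a given competitive allocation.** Let $X$ be competitive at $p$. In the rest of the proof, constants may depend on $(F,\kappa,X,p)$. Using a triangulation of $B(p)$, write $X(u)$ measurably as a mixture of vertices. For almost every $u$, all vertices used are optimal.

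Let each agent draw a vertex from her mixture. For a single $a$, she ranks $a$ first. For a pair $(a,b)$, she ranks $a$ first and $b$ second. Let $f$ and $\ell$ be computed from the resulting distribution of reports and the limit supplies $\kappa$. Partition $A$ into
$$A^+=\{a:f_a>\kappa_a\},\qquad A^0=\{a:f_a=\kappa_a\},\qquad A^-=\{a:f_a<\kappa_a\}.$$
By feasibility and market clearing, $A^+=\{a:p_a>1\}$, and all objects of price one lie in $A^0$. Hence $p_b<1$ on $A^-$. Every pair drawn with positive probability has its second object in $A^-$.

Take $b\in A^-$ with $p_b>0$, and let $M_b$ be the mass of pairs whose second object is $b$. These pairs consume exactly $\ell_b$ of $b$, and each gives $b$ with probability less than one. So $M_b>\ell_b$. Let an agent who draws such a pair reserve with probability
$$t_b=\frac{\ell_b-\delta(1-p_b)}{M_b},$$
which lies in $(0,\ell_b/M_b)$ for large $n$. Nobody else reserves. Call the resulting signature distribution $z^*$.

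Evaluate the rule at $(z^*,\kappa)$ for large $n$. We have $h_a=1$ on $A^+$, so
$$\beta_b=1-p_b\ge\delta\quad(b\in A^-),\qquad\beta_b=\delta\quad(b\notin A^-).$$
Under the trial weights, market clearing shows that $\alpha_a=p_a-1$ solves (2) with equality for $a\in A^+$. Every agent then demands her vertex, so $v_b=0$ at every object that is reserved. The final weights therefore give the same $\alpha$ and the same demands. For $b\in A^-$ we have $d_b\le\ell_b$, and $\ell_b-g_b$ is bounded below by a positive constant.

If $A^+$ and $A^0$ are both nonempty, we modify the strategy slightly. With probability $\delta^{18}$, an agent instead ranks first an object of $A^0$ drawn in proportion to $\kappa$. Since $\sum_{a\in A^0}\kappa_a<1$, the expected first-choice share of each $a\in A^0$ then exceeds $\kappa_a$ by a positive multiple of $\delta^{18}$.

**Step 3: verifying the equilibrium condition.** On $\mathcal G$, the realized $(z,q/n)$ is within $O(\delta^{18})$ of $(z^*,\kappa)$. By Lemma 1(e), $\ell,x,d,g$ are within $O(\delta^{12})$ of the values just computed. At each $b\in A^-$, reservations are therefore met in full. If there is a shortage, it is $O(\delta^{12})$, and it is spread proportionally over unreserved demand that is bounded away from zero. Thus every second-step request at $b$ is met up to $O(\delta^{12})$. It follows that almost every type $u$ receives $X(u)$ up to $O(\delta^{12})$.

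Consider any message, with signature $(a,b,r)$. Up to $O(\delta^{12})$, it yields a lottery in $B(p)$, as the following cases show.

**Case (i):** $a\notin A^+$. The agent receives $a$, and $p_a\le1$.

**Case (ii):** $a\in A^+$ and $b\in A^-$. She receives $a$ at odds at most $(1-p_b):(p_a-1)$, and $b$ otherwise.

**Case (iii):** $a\in A^+$ and $b\notin A^-$. She receives $a$ at odds at most $\delta:(p_a-1)$. On $\mathcal G$, all objects outside $A^-$ are exhausted in the first step of the rule. So the rest of her lottery consists of objects priced at most $1-\delta$.

No deviation therefore gains more than $O(\delta^{12})$, which is below $\delta^{10}=n^{-1/5}$ for large $n$. The outcomes converge to $X$ uniformly outside a null set. ∎

In particular, if the competitive allocation is unique, the outcomes of all exact equilibria converge weakly to it.

**Necessity of the box.** With three objects, rankings alone do not suffice. The proof uses only anonymity and the following consequence of sd-rank-fairness:

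$(\ast)$ An agent who is alone in ranking an object first receives it surely.

Indeed, suppose she received something else. By (i) the object would be exhausted, so part of it would go to an agent who ranks it lower, contrary to (ii).

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $m=3$, let $n$ be a multiple of $3$, and let each quota be $n/3$. For every anonymous ordinal rule satisfying $(\ast)$, there are a common type distribution and an exact symmetric equilibrium with loss at least $c_0$. The distribution has at most three types, each with gap at least $1/20$.*

*Proof.* Let $A=\{a,b,c\}$, $u^s=(1,s,0)$ and $e=(\frac13,\frac13,\frac13)$. Suppose that each other agent independently reports $abc$ with probability $t$ and $acb$ otherwise. Let $Y(t)$ and $Z(t)$ be the lotteries obtained by reporting $abc$ and $acb$, respectively. They are continuous in $t$. By anonymity and feasibility,
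$$tY(t)+(1-t)Z(t)=e.\tag{6}$$
Put $D(t,s)=u^s\cdot(Y(t)-Z(t))$. Call $t$ a *rest point for $s$* if $D(t,s)=0$, or $t=0$ and $D(0,s)\le0$, or $t=1$ and $D(1,s)\ge0$. Rest points exist by continuity.

**Step 1: each rest point gives an equilibrium.** Let $t$ be a rest point for $s\in\{0.1,0.3\}$. Since $D(t,\cdot)$ is affine, there is $\sigma\in\{\pm\frac1{20}\}$ with $D(t,s+\sigma)\ge D(t,s)\ge D(t,s-\sigma)$. Consider the following types and reports:

- type $u^s$ has probability $1/2$, and reports $abc$ with probability $t$ and $acb$ otherwise;
- type $u^{s+\sigma}$ has probability $t/2$ and reports $abc$;
- type $u^{s-\sigma}$ has probability $(1-t)/2$ and reports $acb$.

Each type $u^{s'}$ of positive probability chooses optimally between these two reports. By (6), she obtains at least $(1+s')/3>s'$. By $(\ast)$, ranking $b$ or $c$ first yields $s'$ or $0$. So this is an equilibrium.

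Let $\mu$ be the smallest coordinate of $Y(t)$, and let $\xi=\operatorname{sign}(\sigma)\,(-s,1,s-1)$. Add $\mu\xi$ to the lottery of type $u^{s+\sigma}$, and subtract $t\mu\xi$ from the lottery $e$ of type $u^s$. This is feasible by (6). The first type gains $\mu/20$ and the second is indifferent. The analogous trade is available for type $u^{s-\sigma}$. Hence the loss is at least
$$\tfrac1{40}\max\Big\{t\min_{o\in A}Y_o(t),\ (1-t)\min_{o\in A}Z_o(t)\Big\}.\tag{7}$$

**Step 2: small losses determine the rest points.** Suppose that the theorem fails. Then there is a sequence of market sizes and rules, indexed by $k$, such that (7) is below $1/k$ at every rest point for $s\in\{0.1,0.3\}$.

Fix $s$, take rest points $t_k$ for $s$, and let $(t,Y,Z)$ be a limit point of $(t_k,Y_k(t_k),Z_k(t_k))$. By (6) and (7), $0<t<1$, and both $Y$ and $Z$ lie on the boundary of the simplex. Interior rest points are zeros of $D$, so $u^s\cdot Y=u^s\cdot Z=u^s\cdot e$. Thus $Y$ and $Z$ are the two ends of the indifference segment through $e$, namely
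$$y^s=\Big(\frac{1-2s}{3(1-s)},\ \frac{2-s}{3(1-s)},\ 0\Big),\qquad \tilde y^s=\Big(\frac{1+s}3,\ 0,\ \frac{2-s}3\Big).$$
By (6), the weight on $y^s$ is $(1-s)/(2-s)$. Hence
$$t\in\{\tfrac7{17},\tfrac{10}{17}\}\ \text{ if }s=0.3,\qquad t\in\{\tfrac9{19},\tfrac{10}{19}\}\ \text{ if }s=0.1.\tag{8}$$

**Step 3: a contradiction.** Take rest points $t_k$ for $0.3$ and pass to a convergent subsequence. The argument so far treats the two reports symmetrically. We may therefore assume that $t_k\to7/17$, with limit lotteries $Y=y^{0.3}$ and $Z=\tilde y^{0.3}$. Then
$$D_k(t_k,0.1)\to-0.2\cdot\tfrac{17}{21}<0.$$
For large $k$, either $D_k(0,0.1)\le0$, or $D_k(\cdot,0.1)$ has a zero in $(0,t_k)$. In both cases there is a rest point for $0.1$ in $[0,t_k]$. These rest points have a limit point at most $7/17<9/19$, contradicting (8). ∎

Call a rule, defined for every market size and quota vector, **efficient in the large** if the following holds for all $\theta,\gamma>0$. As $n\to\infty$, the loss tends to zero uniformly over all quotas with $\kappa_a\ge\theta$, all independent type distributions with gaps at least $\gamma$, and all equilibria. Propositions 1 and 2 and Theorems 1 and 3 give the following.

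**Corollary 1.** *Let $m\ge3$. An anonymous, sd-rank-fair ordinal rule that is efficient in the large exists if and only if $m\ge4$. With one additional bit per agent, such a rule exists for $m=3$ as well.*

## 7 Final remarks

Sd-rank-fairness is compatible with asymptotic ex ante efficiency in every equilibrium. Adding equal-rank envy-freeness leaves only the PR rule among ordinal rules (Chen, Harless and Jiao, 2021), and that rule is inefficient. Table 1 summarizes the comparison.

**Table 1: Rules and properties**

| Property | PR ($m\ge3$) | RR | Ordinal RR ($m\ge4$) |
|---|:-:|:-:|:-:|
| Uses rankings only | ✓ | × | ✓ |
| Anonymity | ✓ | ✓ | ✓ |
| Sd-rank-fairness | ✓ | ✓ | ✓ |
| Equal-rank envy-freeness | ✓ | × | × |
| Efficiency in the large | × | ✓ | ✓ |

The results have limits. The exponents were chosen to keep the proofs short, and the error bound in Theorem 1, of order $n^{-1/100}$ at best, gives no guidance at practical market sizes. Theorem 2 reaches each competitive allocation through approximate equilibria, and we have not shown that each is a limit of exact ones. The ordinal encoding is artificial and uses the names of the objects, so we regard the version with a box as the natural one. Correlated types, many small objects and coarse priorities are not covered.

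## References

Abdulkadiroğlu, A., Che, Y.-K. and Yasuda, Y. (2011). Resolving conflicting preferences in school choice: the "Boston mechanism" reconsidered. *American Economic Review*, 101, 399–410.

Abdulkadiroğlu, A., Che, Y.-K. and Yasuda, Y. (2015). Expanding "choice" in school choice. *American Economic Journal: Microeconomics*, 7(1), 1–42.

Abreu, D. and Matsushima, H. (1992). Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*, 60, 993–1008.

Azevedo, E. M. and Budish, E. (2019). Strategy-proofness in the large. *Review of Economic Studies*, 86, 81–116.

Chen, Y., Harless, P. and Jiao, Z. (2021). The probabilistic rank random assignment rule and its axiomatic characterization. arXiv preprint.

Ergin, H. and Sönmez, T. (2006). Games of school choice under the Boston mechanism. *Journal of Public Economics*, 90, 215–237.

He, Y., Miralles, A., Pycia, M. and Yan, J. (2018). A pseudo-market approach to allocation with priorities. *American Economic Journal: Microeconomics*, 10(3), 272–314.

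Hylland, A. and Zeckhauser, R. (1979). The efficient allocation of individuals to positions. *Journal of Political Economy*, 87, 293–314.

Immorlica, N., Lucier, B., Weyl, E. G. and Mollner, J. (2017). Approximate efficiency in matching markets. In *Web and Internet Economics (WINE 2017)*.

Mas-Colell, A. and Vives, X. (1993). Implementation in economies with a continuum of agents. *Review of Economic Studies*, 60, 613–629.

Milgrom, P. R. and Weber, R. J. (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10, 619–632.

Miralles, A. (2009). School choice: the case for the Boston mechanism. In *Auctions, Market Mechanisms and Their Applications*. Springer.

Shapley, L. and Shubik, M. (1977). Trade using one commodity as a means of payment. *Journal of Political Economy*, 85, 937–968.

Tokarski, F. (2026). Targeting without transfers. arXiv:2602.00487.
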